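# The size of the smallest data set for multi-task tracking under chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data selection for learning-based control seeks the fewest measurements with which $L$ tasks of length $H$ all succeed with probability above $1-\delta$. A sampling-based algorithm for this problem exists, but its analysis does not say how many measurements are needed, or whether other methods could use far fewer. We study both questions for tracking on a fully actuated system with Gaussian noise and a Gaussian process prior. We assume that $\delta$ is small, that the noise alone uses at most half of this risk, and that the references, tolerances and kernel roughness are polynomially bounded in $1/\delta$. We give a necessary and a sufficient condition on the posterior variance that differ only in one constant. For the squared exponential kernel, references in a fixed ball and a common tolerance near the noise limit, this determines the smallest data size up to constant factors. The growth law changes at state dimensions two and four, and is $(\log(LH/\delta)\log(1/\delta))^{d/4}$ in dimension $d\ge5$. In this regime, sequential measurements and arbitrary state feedback computed from the data save at most a constant factor.

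## I. Introduction

Measurements of a physical system are expensive, so controllers for different tasks should share them. Capone, Lederer, Umlauft and Hirche [1] formalize this idea. They model the unknown dynamics by a Gaussian process (GP) and ask for the smallest set of measurement locations with which given control laws satisfy a joint chance constraint. They approximate this set by Monte Carlo optimization and analyze the limit of infinitely many simulations. The size of the set is only assumed to be finite. Moreover, the locations are selected in advance and the control laws are fixed, so it is unclear how much a more flexible method could save.

Related work does not settle these questions. Uniform GP error bounds yield data densities that suffice for a desired tracking accuracy [2]–[4], but do not show that these densities are necessary. Experiment design for chance-constrained GP control is treated algorithmically in [5]. Reaching a prescribed posterior variance with few locations is studied in [6], [7], where the variance threshold is an input. In closed loop, finding the right threshold is part of the problem. Matching upper and lower sample bounds are known for linear systems with smooth costs [8] and, up to logarithms, for tabular chance-constrained decision processes [9]. To our knowledge, none are known for the problem of [1].

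We derive such bounds for the kind of example simulated in [1], namely tracking within tubes on a fully actuated system. Under the standing conditions of the abstract (Assumptions 1–3), we reduce the chance constraint to a single integral of the posterior variance. For the squared exponential kernel, we then bound the smallest data size on both sides by a deterministic allocation problem. We solve this problem up to constant factors when the references lie in a fixed ball, the tolerance is common to all tasks, and the noise alone uses a fixed fraction of the risk. The upper bounds use preselected locations and the feedback linearization of [1]. The lower bounds allow sequential selection and any state feedback computed from the data.

Sec. II states the problem and Sec. III describes the GP model. Sec. IV proves the general bounds, Sec. V evaluates them, and Sec. VI concludes.

## II. Problem Statement

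We consider the system

$$x_{t+1}=f(x_t)+u_t+g(x_t)+w_t,\qquad x_t,u_t\in\mathbb R^d, \tag{1}$$

where $f$ is known, $g$ is unknown, and the $w_t\sim\mathcal N(0,I_d)$ are independent. After subtraction of the known terms, a measurement at $x^{(i)}$ returns $g(x^{(i)})$ plus independent noise of the same law. We write $X$ for the list of locations, which may contain repetitions, and $\mathcal D$ for the data.

Task $j\in\{1,\dots,L\}$ has a reference $r^j_0,\dots,r^j_H$, with $H\ge1$, and a tolerance $\varphi_j$. It starts at $x_0^j\sim\mathcal N(r_0^j,I_d)$ and requires

$$\|x^j_t-r^j_t\|\le\varphi_j,\qquad t=0,\dots,H. \tag{2}$$

The tasks share $g$ and have independent noise and initial states. A *violation* occurs if (2) fails for some task. The chance constraint requires a violation probability below $\delta$.

A *control law* is any measurable map $u^j(x,\mathcal D,t)$. As in the formulation of [1], the data are not updated while the tasks run. The feedback linearizing law is

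$$u^j(x,\mathcal D,t)=r^j_{t+1}-f(x)-\mu_X(x), \tag{3}$$

where $\mu_X$ is the posterior mean of $g$. We compare two quantities.

- $N^*$ is the smallest number of preselected locations with which (3) satisfies the chance constraint. This is the quantity approximated in [1].
- $N^\circ$ is the infimum of the expected number of measurements over all control laws and sequential selection rules that satisfy the chance constraint. A rule may randomize, and may use earlier measurements to choose the next location or to stop.

Clearly $N^\circ\le N^*$. With $w\sim\mathcal N(0,I_d)$, define

$$a=\log(1/\delta),\qquad q_j=\mathrm P(\|w\|>\varphi_j),\qquad \delta_0=H\sum_{j=1}^Lq_j .$$

**Assumption 1.** The tolerances satisfy $\delta_0\le\delta/4$.

A condition of this kind is unavoidable, since the violation probability is at least $1-e^{-\delta_0}$ even when $g$ is known.

**Assumption 2.** For a fixed $\kappa>0$, all $\|r_t^j\|$ and $\varphi_j$ are at most $\delta^{-\kappa}$.

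*Notation.* We write $\gamma$ for the density of $w$, $Q_z=z+[-\frac12,\frac12)^d$ for $z\in\mathbb Z^d$, and $\log_+=\max\{\log,0\}$. Positive constants $c,C$ may change between occurrences. They depend only on $d$, $\kappa$ and parameters explicitly declared fixed, and never on $L$, $H$ or $\delta$. "Small $\delta$" means that $\delta$ is below such a constant, and $\asymp$ denotes equality up to such constant factors.

For $Z\sim\mathcal N(0,1)$ and $\zeta\ge0$, we use

$$\mathrm P(Z>\zeta)\ge\tfrac14e^{-\zeta^2},\qquad \mathrm P(\|w\|>\zeta)\le2^{d/2}e^{-\zeta^2/4}. \tag{4}$$

The first bound is Cauchy–Schwarz applied to $\frac12=\mathrm E[e^{\zeta Z-\zeta^2/2};Z>\zeta]$. The second follows from $\mathrm Ee^{\|w\|^2/4}=2^{d/2}$. In particular, Assumption 1 gives $\varphi_j^2\ge a$.

## III. Probabilistic Model

**Assumption 3.** The entries of $g$ are independent, centered, continuous GPs with a common kernel $k$, and $\mathrm E(g_1(x)-g_1(x'))^2\le\delta^{-2\kappa}\|x-x'\|^2$.

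Given $\mathcal D$, the model error $\Delta=g-\mu_X$ has independent centered Gaussian entries with variance

$$\sigma_X^2(x)=k(x,x)-k_X(x)^{\mathsf T}(\Gamma+I)^{-1}k_X(x).$$

Here $[k_X(x)]_i=k(x,x^{(i)})$, and $\Gamma$ is the kernel matrix of $X$ [10]. The same posterior applies under sequential selection, because the selection probabilities depend only on past data and cancel in Bayes' rule.

For every $h$ in the reproducing kernel Hilbert space of $k$,

$$h(x)^2\le\sigma_X^2(x)\Big(\|h\|_k^2+\sum_ih(x^{(i)})^2\Big). \tag{5}$$

This known inequality [11] follows from Cauchy–Schwarz and the identity $\sigma_X^2(x)=\|k(x,\cdot)-\sum_i\alpha_ik(x^{(i)},\cdot)\|_k^2+\|\alpha\|^2$, where $\alpha=(\Gamma+I)^{-1}k_X(x)$.

We also use the following consequence of the Dudley and Borell–TIS inequalities [12]. Let $\xi$ be a centered continuous GP on a ball of radius $D$ in $\mathbb R^d$, with variance at most one and $\mathrm E(\xi(x)-\xi(x'))^2\le D_1^2\|x-x'\|^2$. Then

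$$\mathrm P\Big(\sup|\xi|>C\sqrt{\log(2+DD_1)}+\zeta\Big)\le2e^{-\zeta^2/2}. \tag{6}$$

To count measurements, we use the kernel of the example in [1].

**Assumption 4.** The kernel is $k(x,x')=s^2\exp(-\|x-x'\|^2/(2\ell^2))$, with fixed $s,\ell>0$.

This kernel satisfies the increment bound of Assumption 3 for small $\delta$. Its spectral measure is $s^2\mathcal N(0,\ell^{-2}I_d)$. Its norm is $\|h\|_k^2=C\int|\hat h(\omega)|^2e^{\ell^2\|\omega\|^2/2}d\omega$, where $\hat h(\omega)=\int h(x)e^{-i\omega\cdot x}dx$.

## IV. Variance Allocation

For a variance profile $v:\mathbb R^d\to[0,\infty)$ and $\theta\ge0$, define

$$b_j(v)=\min\{\varphi_j^2v,\ \varphi_j\sqrt{av},\ \varphi_j^2\},$$

$$R_\theta(v)=\sum_{j=1}^Lq_j\sum_{t=0}^{H-1}\int\gamma(x-r_t^j)\,e^{\theta b_j(v(x))}\,dx .$$

The three terms of $b_j$ have the following interpretation. A model error $\Delta$ multiplies the risk of the next step by roughly $e^{\varphi_j\|\Delta\|}$, and averaging over $\Delta$ gives the first term. Errors much larger than $\sqrt{av}$ are rarer than $\delta$, and discarding them gives the second. A similar truncation underlies the random energy model [13]. The third term reflects that a probability cannot exceed one.

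The function $R_\theta(v)$ increases in both arguments and is convex in $\theta$, with $R_0=\delta_0$. Together with $b_j(\lambda v)\le\lambda b_j(v)$, this gives, for $\lambda\ge1$,

$$R_\theta(\lambda v)\le R_{\lambda\theta}(v),\qquad R_{\theta/\lambda}(v)\le\delta_0+R_\theta(v)/\lambda. \tag{7}$$

Under Assumption 4, the cost of variance $v$ on a unit cube turns out to be

$$\rho(v)=v^{-1}\log_+^{d/2}(1/v).$$

We therefore consider the deterministic problem

$$W_\theta=\inf\Big\{\sum_{z\in\mathbb Z^d}\rho(v_z)\ :\ v=v_z\in(0,1]\text{ on each }Q_z,\ \ R_\theta(v)\le\delta\Big\}. \tag{8}$$

It has a finite value, since $R_\theta(v)\to\delta_0$ as $v\to0$ pointwise. The following procedure converts a profile into locations.

**Algorithm 1** (measurements from a variance profile).

1. Take a profile $v$ of finite cost that is feasible in (8).
2. For each $z$ with $v_z\le\frac12$, set $K_z=1+(2/\ell)\sqrt{\log(1/v_z)}$.
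3. For each such $z$ and each $n\in\mathbb Z^d$, take $\lfloor v_z^{-1}(1+\|n\|/K_z)^{-d-1}\rfloor$ measurements at $z+n/K_z$.

### A. Analysis of the Chance Constraint

We begin with a single step. For a tolerance $\varphi$, let

$$q=\mathrm P(\|w\|>\varphi),\qquad \Psi(m)=\mathrm P(\|m+w\|>\varphi)/q,\qquad\langle m\rangle=\varphi\min\{\|m\|,\varphi\}.$$

We abbreviate $\int_{\|y\|\le\varphi}$ by $\int_\varphi$, and omit the task index when one task is considered.

**Lemma 1.** Let $\varphi\ge1$ and $\|y\|\le\varphi$. For all $m\in\mathbb R^d$,

$$ce^{\langle m\rangle/4}\le\Psi(m)\le e^{2\langle m\rangle},\qquad \gamma(y-m)\le e^{\langle m\rangle}\gamma(y).$$

If $\|m\|\le\varphi$, then also $\gamma(y-m)\ge e^{-2\langle m\rangle}\gamma(y)$.

*Proof.* The density bounds follow from $\gamma(y-m)/\gamma(y)=e^{y\cdot m-\|m\|^2/2}$.

Let $\chi(r)\propto r^{d-1}e^{-r^2/2}$ be the density of $\|w\|$. For $0<r\le\varphi$,

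$$\frac{\mathrm P(\|w\|>r)}{\chi(r)}\ge\int_0^\infty e^{-r\zeta-\zeta^2/2}d\zeta\ge\int_0^{1/\varphi}e^{-3\varphi\zeta/2}d\zeta\ge\frac1{2\varphi}.$$

Thus $\log\mathrm P(\|w\|>r)$ is $2\varphi$-Lipschitz on $[0,\varphi]$. The upper bound on $\Psi$ follows from $q\Psi(m)\le\mathrm P(\|w\|>\varphi-\|m\|)$.

For the lower bound, write $\Psi(m)=e^{-\|m\|^2/2}\,\mathrm E[e^{m\cdot w}\mid\|w\|>\varphi]$. The direction of $w$ is uniform and independent of its norm. Hence $m\cdot w\ge\frac34\varphi\|m\|$ with conditional probability at least $c$, which proves the claim for $\|m\|\le\varphi$. It extends to larger $m$ because $\Psi$ is nondecreasing in $\|m\|$, by Anderson's inequality [14]. ∎

The model error also shifts the distribution of later states. The next lemma controls this effect without a loss that grows with the horizon.

**Lemma 2.** Let Assumptions 1–3 hold and let $\delta$ be small. For every $A\ge2$ there is $\theta=\theta(A,d,\kappa)$ such that the laws (3) satisfy

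$$\mathrm P(\text{violation}\mid\mathcal D)\le\frac\delta8+2\delta_0+\frac CA R_\theta(\sigma_X^2),$$

where $C$ does not depend on $A$.

*Proof.* First fix $\mathcal D$, $g$ and a task. Under (3), $x_{t+1}-r_{t+1}=\Delta(x_t)+w_t$. Let $S_t$ be the event that (2) holds up to time $t$, and put

$$F(x)=e^{A\langle\Delta(x)\rangle},\qquad M_t=\mathrm E[F(x_t);S_t],\qquad J_t=\int_\varphi\gamma(y)F(r_t+y)\,dy .$$

For $t\ge1$, Lemma 1 and Cauchy–Schwarz give

$$M_t\le J_t\,\mathrm E\big[e^{\langle\Delta(x_{t-1})\rangle};S_{t-1}\big]\le J_t\sqrt{M_{t-1}}\le\tfrac12(J_t^2+M_{t-1}).$$

Also $M_0=J_0\le\frac12(J_0^2+1)$. Summation yields $\sum_{t<H}M_t\le1+\sum_{t<H}J_t^2$.

The task fails with probability $q+q\sum_{t<H}\mathrm E[\Psi(\Delta(x_t));S_t]$. Lemma 1 gives $\Psi(\Delta)\le F^{2/A}\le1+2F/A$. Applying Cauchy–Schwarz to $J_t$, we bound the failure probability by

$$(H+1)q+\frac{2q}A\Big(1+\sum_{t<H}\int_\varphi\gamma(y)F(r_t+y)^2dy\Big). \tag{9}$$

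We now average over $\Delta$, writing $\sigma=\sigma_X$. All tubes lie in the centered ball $U$ of radius $2\delta^{-\kappa}$. Conditioning does not increase the variance of increments, and $|\sigma(x)-\sigma(x')|\le\|\Delta_i(x)-\Delta_i(x')\|_{L^2}$. Therefore $\Delta_i/(\sigma+\delta^\kappa)$ has variance at most one and is $2\delta^{-2\kappa}$-Lipschitz in $L^2$. By (6), there is $C_1\ge1$ such that

$$\mathcal G=\{\|\Delta(x)\|\le C_1\sqrt a\,(\sigma(x)+\delta^\kappa)\text{ for all }x\in U\}$$

has probability at least $1-\delta/8$.

Fix $x\in U$ and let $b=b_j(\sigma^2(x))$. There are two cases.

i) If $\varphi\sigma\le\sqrt a$, then $b=\varphi^2\sigma^2$. Since $2A\varphi\sigma\|w\|\le\|w\|^2/4+4A^2b$, we have $\mathrm EF(x)^2\le2^{d/2}e^{4A^2b}$.

ii) If $\varphi\sigma>\sqrt a$, then $b=\min\{\varphi\sigma\sqrt a,\varphi^2\}$ and $\delta^\kappa\le1/\varphi\le\sigma$. On $\mathcal G$, this gives $\langle\Delta(x)\rangle\le2C_1b$.

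In both cases, $\mathrm E[F(x)^2;\mathcal G]\le2^{d/2}e^{\theta b}$ with $\theta=4A^2+4AC_1$. Sum (9) over the tasks, take its expectation on $\mathcal G$, and add $\mathrm P(\mathcal G^c)$. The result follows since $\sum_jq_j\le\delta_0\le R_\theta$. ∎

A different controller might steer away from poorly known states. The next proof shows that the risk of such steering limits its benefit.

**Lemma 3.** Let Assumptions 1 and 3 hold, let $\delta$ be small, and put $\varepsilon=1/72$. All control laws satisfy

$$\mathrm P(\text{violation}\mid\mathcal D)\ge c\min\{R_{\varepsilon^2}(\sigma_X^2),\sqrt\delta\}.$$

*Proof.* Fix $\mathcal D$, $g$ and a task. We have $x_{t+1}-r_{t+1}=m_t(x_t)+w_t$, where the function $m_t-\Delta$ is determined by $\mathcal D$. Define $S_t$ as before, and let $S_{-1}$ be the sure event. Let $p_t$ be the probability that the task first fails at time $t$. For $0\le t<H$,

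$$p_t+p_{t+1}=q\,\mathrm E\Big[\Psi(m)+\int_\varphi\gamma(y-m)\Psi(m_t(r_t+y))\,dy\ ;\ S_{t-1}\Big], \tag{10}$$

where $m=m_{t-1}(x_{t-1})$ for $t\ge1$, and $m=0$ for $t=0$.

Put $J=\int_\varphi\gamma(y)e^{\langle m_t(r_t+y)\rangle/4}dy\le e^{\varphi^2/4}$. If $e^{\langle m\rangle/4}\ge J^{1/9}$, the first term inside the expectation is at least $cJ^{1/9}$, by Lemma 1. Otherwise $\|m\|<\varphi$, and the second term is at least $ce^{-2\langle m\rangle}J\ge cJ^{1/9}$. Moreover, Hölder's inequality gives

$$J^{1/9}\ge I_t:=\int_\varphi\gamma(y)e^{\langle m_t(r_t+y)\rangle/36}dy .$$

Let $P_j$ be the failure probability of task $j$, and put $Y_j=q_j\sum_{t<H}I^j_t$. Summing (10) gives $2P_j\ge c(1-P_j)Y_j$, so $1-P_j\le(1+cY_j)^{-1}$. The tasks are independent given $g$ and $\mathcal D$. With $Y=\sum_jY_j$, we obtain

$$\mathrm P(\text{violation}\mid g,\mathcal D)\ge1-(1+cY)^{-1}\ge c\min\{1,Y\}. \tag{11}$$

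We now average over $\Delta$. For each $(j,t,x)$, let $b=b_j(\sigma^2(x))$ and

$$\mathcal E=\{\langle m_t(x)\rangle\ge\varepsilon b\},\qquad\pi=\mathrm P(\mathcal E\mid\mathcal D).$$

If $\sigma(x)=0$, then $\pi=1$. Otherwise set $\zeta=\varepsilon b/(\varphi\sigma)$. Since $\varepsilon b\le\varphi^2$, the event $\mathcal E$ occurs whenever the first entry of $m_t(x)$ has modulus at least $\sigma\zeta$. This entry is Gaussian with variance $\sigma^2$, so $\pi\ge\mathrm P(Z>\zeta)$ regardless of its mean. The definition of $b$ gives $\zeta^2\le\varepsilon^2\min\{a,b\}$. By (4),

$$\pi\ge\tfrac14e^{-\varepsilon^2\min\{a,b\}} .$$

As $\varepsilon/36=2\varepsilon^2$, it follows that $e^{\langle m_t(x)\rangle/36}\ge\frac14e^{\varepsilon^2b}\mathbf 1_{\mathcal E}/\pi$. Thus $Y\ge Y'/4$, where

$$Y'=\sum_jq_j\sum_{t<H}\int_{\varphi_j}\gamma(y)\,e^{\varepsilon^2b}\,\frac{\mathbf 1_{\mathcal E}}\pi\,dy,$$

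with $b$, $\mathcal E$ and $\pi$ evaluated at $x=r_t^j+y$.

The mean $R'=\mathrm E[Y'\mid\mathcal D]$ equals $R_{\varepsilon^2}(\sigma^2)$ with its integrals restricted to the tubes. Each full integral is at least one. By (4), its omitted part is at most $q_je^{\varepsilon^2\varphi_j^2}\le\frac12$. Hence $R'\ge R_{\varepsilon^2}(\sigma^2)/2$.

Finally, $\pi\ge\sqrt\delta/4$ implies $Y'\le4R'/\sqrt\delta$. Therefore $\min\{1,Y'\}\ge Y'\min\{1,\sqrt\delta/(4R')\}$, and the right side has mean $\min\{R',\sqrt\delta/4\}$. Substitution in (11) completes the proof. ∎

The two lemmas give a criterion that applies to every kernel covered by Assumption 3.

**Theorem 1.** Let Assumptions 1–3 hold and let $\delta$ be small. There are $\theta_-,\theta_+>0$, depending only on $d$ and $\kappa$, such that the following hold for every $X$.

i) If $R_{\theta_+}(\sigma_X^2)\le\delta$, then the laws (3) have $\mathrm P(\text{violation}\mid\mathcal D)\le3\delta/4$.

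ii) If $R_{\theta_-}(\sigma_X^2)>\delta$, then all control laws have $\mathrm P(\text{violation}\mid\mathcal D)\ge2\delta$.

*Proof.* For i), choose $A$ in Lemma 2 such that $C/A\le1/8$. For ii), put $\theta_-=\varepsilon^2/\lambda$. Then (7) gives $R_{\varepsilon^2}(\sigma_X^2)\ge3\lambda\delta/4$, and Lemma 3 yields the claim for a large constant $\lambda$. ∎

### B. Analysis of the Number of Measurements

We next justify the cost $\rho$. Its logarithmic factor reflects an effective bandwidth of order $\sqrt{\log(1/v)}$, familiar from the equivalent kernel of Sollich and Williams [15]. Fix a real Schwartz function $\psi$ with $0\le\hat\psi\le1$, where $\hat\psi=1$ for $\|\omega\|\le1$ and $\hat\psi=0$ for $\|\omega\|\ge2$. Note that $\psi(0)>0$.

**Lemma 4.** Under Assumptions 3 and 4, Algorithm 1 takes at most $C\sum_z\rho(v_z)$ measurements and achieves $\sigma_X^2\le Cv$ everywhere.

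*Proof.* A cube with $v_z\le\frac12$ contributes at most $CK_z^d/v_z\le C\rho(v_z)$ measurements. On the other cubes, $\sigma_X^2\le s^2\le2s^2v_z$. By translation, it remains to consider $x\in Q_0$ with $v_0\le\frac12$. Write $K=K_0$.

Poisson summation gives

$$\sum_{n\in\mathbb Z^d}\psi(Kx-n)e^{i\omega\cdot n/K}=e^{i\omega\cdot x}\qquad\text{for }\|\omega\|\le K .$$

The left side is bounded by a constant for all $\omega$. The spectral representation of $g_1$ and (4) therefore imply

$$\mathrm E\Big(g_1(x)-\sum_n\psi(Kx-n)g_1(n/K)\Big)^2\le Ce^{-\ell^2K^2/4}\le Cv_0 .$$

Estimate $g_1(n/K)$ by the mean of the measurements that this cube places there, or by zero if there are none. In either case, the $L^2$ error is at most

$$C\sqrt{v_0}\,(1+\|n\|/K)^{(d+1)/2}\le C\sqrt{v_0}\,(1+\|Kx-n\|)^{(d+1)/2}.$$

Insert these estimates in the series. By the triangle inequality and the rapid decay of $\psi$, this estimates $g_1(x)$ with $L^2$ error at most $C\sqrt{v_0}$. The claim follows because $\sigma_X^2(x)$ is the least mean square error. ∎

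The converse must account for distant measurements, which also carry information about a cube.

**Lemma 5.** Let Assumptions 3 and 4 hold, let $X$ have $N$ entries, and let $\bar v_z$ be a median of $\sigma_X^2$ on $Q_z$ with respect to volume. There is a constant $\eta\in(0,1)$ such that

$$\sum_{z:\ \bar v_z\le\eta}\rho(\bar v_z)\le CN .$$

*Proof.* Fix $z$ with $\bar v_z\le\eta$, and set $K=(2\ell)^{-1}\sqrt{\log(1/\bar v_z)}$. For $x\in Q_z$, let $h(y)=\psi(K(y-x))/\psi(0)$. If $\eta$ is small enough, then $K\ge1$ and

$$\|h\|_k^2\le Ce^{2\ell^2K^2}=C\bar v_z^{-1/2}\le1/(2\bar v_z).$$

On at least half of $Q_z$ we have $\sigma_X^2(x)\le\bar v_z$. There, (5) gives $\sum_ih(x^{(i)})^2\ge1/(2\bar v_z)$. Integrating over $x$ and multiplying by $K^d$, we obtain

$$\rho(\bar v_z)\le C\sum_iK^d\int_{Q_z}\psi\big(K(x^{(i)}-x)\big)^2dx\le C\sum_i(1+\|x^{(i)}-z\|)^{-d-1}.$$

The last step holds because $K\ge1$, so each term is at most the integral of $\psi^2$ outside the ball of radius $\operatorname{dist}(x^{(i)},Q_z)$. Summation over $z$ proves the claim. ∎

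We can now bound the smallest data size for all references allowed by Assumption 2.

**Theorem 2.** Let Assumptions 1–4 hold and let $\delta$ be small. There are constants $\theta_1,\theta_2>0$ such that

$$cW_{\theta_1}\le N^\circ\le N^*\le CW_{\theta_2}.$$

*Proof.* Run Algorithm 1 with $\theta=\theta_2$. If $\theta_2$ is large enough, Lemma 4 and (7) give $R_{\theta_+}(\sigma_X^2)\le R_{\theta_2}(v)\le\delta$. Theorem 1 and Lemma 4 then yield the upper bound.

Now consider any selection rule and control laws that satisfy the chance constraint. By Theorem 1, the selected $X$ satisfies $R_{\theta_-}(\sigma_X^2)\le\delta$ with probability at least $\frac12$. It suffices to show that each such $X$ has at least $cW_{\theta_1}$ entries.

Let $\bar v$ be the step function of the medians. Fix $(j,t)$, and let $\gamma_z^-$ and $\gamma_z^+$ be the infimum and supremum of $\gamma(\cdot-r_t^j)$ on $Q_z$. Their ratio $\gamma_z^+/\gamma_z^-$ is at most $e^{C(1+\|z-r^j_t\|)}$, so $\sum_z(\gamma_z^+)^2/\gamma_z^-\le C$. By Cauchy–Schwarz and the median property,

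$$\sum_z\gamma_z^+e^{\theta_-b_j(\bar v_z)/2}\le C\Big(\sum_z\gamma_z^-e^{\theta_-b_j(\bar v_z)}\Big)^{1/2}\le C\Big(\int\gamma(x-r^j_t)e^{\theta_-b_j(\sigma_X^2(x))}dx\Big)^{1/2}.$$

The integral is at least one, so we may drop the last square root. Summing with weights $q_j$ gives $R_{\theta_-/2}(\bar v)\le C\delta$. By (7), $R_{\theta'}(\bar v)\le\delta$ for some constant $\theta'>0$.

Set $v_z=\bar v_z$ if $\bar v_z\le\eta$, and $v_z=1$ otherwise. Then $v\le\bar v/\eta$, so (7) shows that $v$ is feasible in (8) for $\theta_1=\eta\theta'$. By Lemma 5, its cost is at most $CN$. ∎

**Remark 1.** We do not claim that $W_{\theta_1}\asymp W_{\theta_2}$ always holds. For example, one can vanish before the other as the tubes are widened. The next section gives regimes in which the bounds match.

## V. Analytical Illustration

Suppose that all references lie in a centered ball of fixed radius, as in the example of [1], and that all tasks have the same tolerance $\varphi$. The references are otherwise arbitrary. Define

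$$\tau=\log(LH/\delta),\qquad\Lambda=1+\log(\tau/a),\qquad B=\log(\delta/\delta_0),\qquad T=\varphi\sqrt a .$$

The number $B\ge\log4$ measures how much room the noise leaves for model error. If $B$ is bounded, then (4) gives $\varphi^2\asymp\tau$. For small $\delta$, Assumption 2 then holds with $\kappa=1$ whenever $\log(LH)\le1/\delta$.

**Theorem 3.** In this setting, let Assumptions 1–4 hold and let $\delta$ be small.

i) If $B$ is at most a fixed constant, then

$$N^\circ\asymp N^*\asymp\begin{cases}\tau\sqrt{\log\tau},&d=1,\\ \tau\,\log\tau\,\log a,&d=2,\\ \tau\sqrt a\,\Lambda^{3/2},&d=3,\\ \tau a\,\Lambda^3,&d=4,\\ (\tau a)^{d/4},&d\ge5.\end{cases} \tag{12}$$

ii) If $B\le cT$, then $N^\circ\ge cT^{d/2}$ in every dimension, and $N^\circ\asymp N^*\asymp T^{d/2}$ for $d\ge5$. If $B\ge CT$, then $N^*=0$.

*Proof.* Write $b=b_j$, and put

$$\beta_z=B+\|z\|^2,\qquad V(\beta)=\max\{\beta/\varphi^2,\ \beta^2/T^2\},\qquad\Sigma(\lambda)=\sum_z\rho(\lambda V(\beta_z)).$$

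We first show that there are constants $\lambda_1,\lambda_2>0$ with

$$c\,\Sigma(\lambda_1)\le N^\circ\le N^*\le C\,\Sigma(\lambda_2). \tag{13}$$

Let $v$ be feasible in (8) for $\theta_1$. Each density $\gamma(\cdot-r_t^j)$ gives $Q_z$ mass at least $ce^{-\|z\|^2}$. Hence $c\,\delta_0e^{-\|z\|^2+\theta_1b(v_z)}\le\delta$, so $b(v_z)\le C_2\beta_z$ for some $C_2\ge1$. If $C_2\beta_z<\varphi^2$, the definition of $b$ gives $v_z\le C_2^2V(\beta_z)$. Otherwise the same inequality holds because its right side is at least one. As $\rho$ is nonincreasing, $W_{\theta_1}\ge\Sigma(C_2^2)$.

Conversely, let $v_z=\min\{1,\lambda_2V(\beta_z)\}$ with $\lambda_2\le1$. Then $b(v_z)\le\sqrt{\lambda_2}\,\beta_z$. For a small enough constant $\lambda_2$, the Gaussian averages of $e^{\theta_2\sqrt{\lambda_2}\|z\|^2}$ are at most two, and

$$R_{\theta_2}(v)\le2\delta_0e^{B/2}\le\delta .$$

Thus $W_{\theta_2}\le\Sigma(\lambda_2)$, and Theorem 2 gives (13). If $B\ge T/\sqrt{\lambda_2}$, then $\Sigma(\lambda_2)=0$ and $N^*=0$.

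It remains to estimate $\Sigma(\lambda)$ for a fixed $\lambda>0$. The number of $z$ with $\beta_z\le\beta$ is at most $C\beta^{d/2}$, and is at least $c\beta^{d/2}$ when $\beta\ge2B$. Also, $\rho(\lambda V(\beta))$ decreases by at least a factor of two when $\beta$ doubles. With $n(\beta)=\beta^{d/2}\rho(\lambda V(\beta))$, these facts give

$$c\sum_{i\ge1}n(2^iB)\le\Sigma(\lambda)\le C\sum_{i\ge0}n(2^iB).$$

The terms are

$$n(\beta)=\frac1\lambda\begin{cases}\varphi^2\beta^{d/2-1}\log_+^{d/2}\big(\varphi^2/(\lambda\beta)\big),&\beta\le a,\\[2pt] T^2\beta^{d/2-2}\log_+^{d/2}\big(T^2/(\lambda\beta^2)\big),&\beta\ge a.\end{cases} \tag{14}$$

For ii), take a term in which $\beta$ is a small constant multiple of $T$. Since $T\le\varphi^2$, it has $\lambda V(\beta)\le\frac12$, so $n(\beta)\ge cT^{d/2}$. The second expression in (14) bounds $n(\beta)$ from above for all $\beta$, because $V(\beta)\ge\beta^2/T^2$. For $d\ge5$, its dyadic sum is at most $CT^{d/2}$. This proves ii) and the last line of (12).

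For the other lines, $B\asymp1$, $\varphi^2\asymp\tau$ and $\Lambda\asymp\Lambda':=1+\log(\varphi^2/a)$.

- For $d=1$, the terms decrease geometrically. The first two have order $\varphi^2\sqrt{\log\varphi}$.
- For $d=2$, there are $O(\log a)$ terms with $\beta\le a$, each at most $C\varphi^2\log\varphi$. At least $c\log a$ of them have $\beta\le\sqrt a$ and attain this order. The terms beyond $a$ decrease geometrically.
- For $d=3$, a term with $\beta\asymp2^ia$, $i\in\mathbb Z$, is at most $C\varphi^2\sqrt a\,2^{-|i|/2}(\Lambda'+|i|)^{3/2}$. These bounds sum to $O(\varphi^2\sqrt a\,\Lambda'^{3/2})$. A term in which $\beta$ is a small constant multiple of $a$ attains this order.
- For $d=4$, the terms with $\beta\le a$ sum to $O(T^2\Lambda'^2)$. Beyond $a$ there are $O(\Lambda')$ nonzero terms, each $O(T^2\Lambda'^2)$. If $\Lambda'$ exceeds a suitable constant, at least $c\Lambda'$ terms have $a\le\beta\le ae^{\Lambda'/4}$ and attain this order. Otherwise, a term in which $\beta$ is a small constant multiple of $a$ gives the required lower bound $cT^2$.

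In each case the order does not depend on $\lambda$, so (13) proves (12). ∎

**Remark 2.** Up to logarithms, the cost per cube at distance $r\ge1$ is $\tau/r^2$ for $r\le\sqrt a$. It is then $\tau a/r^4$ out to a radius of order $(\tau a)^{1/4}$. These two powers explain the critical dimensions in (12). For $d\ge5$, most of the cost comes from distant states that the closed loop rarely visits.

Such states matter in every dimension. Consequently, it is much more expensive to measure only where a perfectly controlled system would go.

**Corollary 1.** Under the hypotheses of Theorem 3, let $B\le cT$. Suppose that $N$ locations are drawn by adding independent standard normal vectors to reference points. Then no control laws satisfy the chance constraint unless $N\ge e^{cT}$.

*Proof.* By (4), with probability at least $\frac12$, all locations lie in a centered ball of radius $C\sqrt{\log(N+2)}$. Choose a cube within distance $C\sqrt{\log(N+2)}$ of the origin, with a larger $C$, that is at least $\ell\sqrt{\log(N+2)}$ away from this ball. On this cube, (5) with $h=k(x,\cdot)/s^2$ gives $\sigma_X^2(x)\ge(s^{-2}+1)^{-1}$, so $b(\sigma_X^2(x))\ge cT$. Hence

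$$R_{\theta_-}(\sigma_X^2)\ge\delta_0(N+2)^{-C}e^{cT}.$$

If the right side exceeds $\delta$, Theorem 1 gives a violation probability of at least $\delta$. Feasibility therefore requires $C\log(N+2)\ge cT-B$. This proves the claim when the constant in the hypothesis on $B$ is small enough. ∎

**Remark 3.** Tightening the constraints by one uniform error bound is also suboptimal in the regime of (12). Such a certificate uses a margin $\nu\ge\sqrt a\,\sup\sigma_X$, with the supremum taken over the tubes, and requires $LH\,\mathrm P(\|w\|>\varphi-\nu)\le\delta$. By Lemma 1, this forces $\nu\le C/\varphi$. Thus $\sigma_X^2\le C/(\tau a)$ on at least $c\tau^{d/2}$ cubes. Lemma 5 then requires at least $c\,\tau^{1+d/2}a\log^{d/2}\tau$ measurements, which exceeds every line of (12) by an unbounded factor.

## VI. Conclusion and Future Work

We bounded the smallest data set for chance-constrained tracking on a fully actuated GP system. In the regime of (12), the bounds match up to constants in every dimension. There, the optimum targeted in [1] is attained up to a constant factor by an explicit design, and sequential selection with other state feedback laws cannot improve its order.

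Our constants are not explicit, and those in Theorems 2 and 3 depend on the kernel amplitude and length scale relative to the noise. We have not treated underactuated systems, time-varying tolerances, or controllers that continue to learn during the tasks.
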